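# THE EXACT MINIMAL ERROR IN THE WEIGHTED APPROXIMATION OF THE UNIFORM EMPIRICAL PROCESS INDEXED BY INTERVALS

Claude

*Autonomous unpublished manuscript*

Shorack and Wellner (1982) characterized the weights $q$ for which the uniform empirical process approaches a Brownian bridge in the $q$-weighted supremum over intervals of length at least $\varepsilon n^{-1}\log n$. We determine how small this distance can be made. For weights of positive increase, and intervals whose lengths stay at least this far from both 0 and 1, the minimum over all constructions is found asymptotically, constant included. At the critical weight $(t\log(1/t))^{1/2}$ the minimal error tends to $\sqrt2-\sqrt\varepsilon$ when $1/10\le\varepsilon\le1$. The general formula also holds at every failure probability $p_n=e^{-o(n)}$ bounded away from 1, with $\log(n/p_n)$ replacing $\log n$ in the cutoff and in the error. As an application we obtain exact asymptotics for the Prokhorov distance under regularly varying weights of positive index that satisfy the Shorack–Wellner condition.

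*Key words and phrases.* Weighted approximation, optimal coupling, Erdős–Rényi laws, Prokhorov distance.

## 1. The main results.

Write $U_n(t)\equiv n^{1/2}[\Gamma_n(t)-t]$, where $\Gamma_n$ is the empirical df of $n$ independent Uniform $(0,1)$ rv's, and let $U$ be a Brownian bridge. A *coupling* is a joint law for $U_n$ and $U$. A *construction* places all the $U_n$ and one $U$ on a common space. It is a *Skorokhod construction* if the sup norm $\|U_n-U\|$ tends to 0 a.s.

For $C=(s,t]$ put $|C|\equiv t-s$ and $f(C)\equiv f(t)-f(s)$. The class $Q^*$ consists of the weights that are positive and continuous on $(0,1)$, nondecreasing on $[0,\frac12]$ and symmetric about $\frac12$. We study

$$D_n(q,a)\equiv\sup_{a\le|C|\le1-a}\frac{|U_n(C)-U(C)|}{q(|C|)}.\tag{1.1}$$

Shorack and Wellner (1982, Theorem 1.2) proved that, for a Skorokhod construction, the weighted error over $|C|\ge\varepsilon n^{-1}\log n$ tends to 0 in probability for all $\varepsilon>0$ exactly when

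$$g(t)\equiv q^2(t)/[t\log(1/t)]\to\infty\quad\text{as }t\downarrow0.\tag{1.2}$$

Csörgő, Csörgő, Horváth and Mason (1986, Section 4.6) treated intervals by strong approximation. Alexander (1987) extended the convergence theory to other classes of sets and cutoffs, and Necir (2026) treats cutoffs of order $1/n$ when one endpoint is fixed. A rate for (1.1) follows from the theorem of Komlós, Major and Tusnády (1975): there are absolute constants $c_i>0$ and couplings with

$$P(n^{1/2}\|U_n-U\|>c_1\log n+x)\le c_2e^{-c_3x}\quad\text{for all }x>0.\tag{1.3}$$

Bretagnolle and Massart (1989) give numerical constants. We know of no construction that has been shown optimal for (1.1) beyond the order of magnitude.

*The minimal error.* Let $H(y)\equiv(1+y)\log(1+y)-y$ for $y\ge-1$, and $H(y)\equiv\infty$ for $y<-1$. For $t>0$ define

$$x^\pm(t)\equiv\max\{x\ge0:tH(\pm x/t)\le1\},\tag{1.4}$$

$$\rho^+(t)\equiv x^+(t)-\sqrt{2t},\qquad\rho^-(t)\equiv\sqrt{2t}-x^-(t),\qquad\rho\equiv\rho^+\vee\rho^-.\tag{1.5}$$

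Thus $\rho$ is the larger gap between the Poisson and Gaussian constants in the Erdős–Rényi (1970) laws for extreme increments. Lemma 3.1 shows that $\rho(t)=\sqrt{2t}-t$ on $[1/10,1]$. It also shows that $\rho$ increases from 0 to $\frac12$ on $(0,\frac12]$ and then decreases to $\frac13$.

A weight has *positive increase* if

$$\liminf_{t\downarrow0}q(\lambda t)/q(t)>1\quad\text{for some }\lambda>1.\tag{1.6}$$

Every weight that is regularly varying at 0 with positive index has this property.

**THEOREM 1.1.** *Suppose that $0<p_n\le p<1$, that $L_n\equiv\log(n/p_n)=o(n)$, and that $na_n/L_n\to\varepsilon\in(0,\infty)$. For $q\in Q^*$ let $r_n$ be the infimum of the $r$ for which some coupling has $P(D_n(q,a_n)>r)\le p_n$. Put*

$$d_n\equiv\frac{L_n}{\sqrt n}\max_{a_n\le s\le1/2}\frac{\rho(ns/L_n)}{q(s)}.\tag{1.7}$$

*Then $1\le\liminf r_n/d_n\le\limsup r_n/d_n<\infty$. If $q$ satisfies (1.6), then*

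$$r_n/d_n\to1.\tag{1.8}$$

*The upper bounds are attained by one sequence of couplings that does not depend on $q$.*

In the setting of Shorack and Wellner this takes the following form.

**THEOREM 1.2.** *Fix $\varepsilon>0$ and let $a_n\equiv\varepsilon n^{-1}\log n$. Write $D_n\equiv D_n(q,a_n)$, and define $d_n$ by (1.7) with $L_n=\log n$.*

(i) *For every construction, every $q\in Q^*$ and every $\delta>0$, we have $P(D_n>(1-\delta)d_n)\to1$.*

(ii) *There is a Skorokhod construction, depending only on $\varepsilon$, for which $D_n=O_p(d_n)$ for all $q\in Q^*$, and $D_n/d_n\to_p1$ for all $q\in Q^*$ satisfying (1.6).*

(iii) *If $g$ is slowly varying at 0, the construction in (ii) gives*

$$g(a_n)^{1/2}D_n\to_p\rho(\varepsilon)/\sqrt\varepsilon.\tag{1.9}$$

(iv) *The intervals with $|C|>1-a_n$, which (1.1) omits, contribute $o_p(1)$ if (1.2) holds. They contribute $o_p(d_n)$ if $g$ is nonincreasing near 0.*

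REMARK ON (1.2). Since $\rho(\varepsilon)\le\sup_{t\ge\varepsilon}\rho(t)\le\frac12$, the sequence $d_n$ has the exact order $g(a_n)^{-1/2}$. Also $q$ is monotone and $a_{n+1}/a_n\to1$. So $d_n\to0$ is equivalent to (1.2), and the Shorack–Wellner criterion is recovered. At its boundary $g\equiv1$, the least possible limiting error is $\rho(\varepsilon)/\sqrt\varepsilon$.

REMARK ON (1.8). The order of the upper bound already follows from (1.3). What is new is a coupling that meets the lower bound. For weights failing (1.6), such as $q\equiv1$, we do not determine the constant.

The lower bound compares extreme increments, an idea going back to Bártfai (1966). For the constants $x^\pm$ see Mason, Shorack and Wellner (1983) and Deheuvels and Mason (1992). The branch $\rho^-(t)=\sqrt{2t}-t$ reflects the nonnegativity of the empirical measure, which Shorack and Wellner used to prove necessity. The preprint *The positivity barrier* (2026) uses nonnegativity to get the lower bound $\frac14n^{-1/2}\log n$ for $\|U_n-U\|$. It shows that $\frac14$ is exact for a relaxed problem in which $\Gamma_n$ is replaced by an arbitrary df. That constant corresponds to the single value $\rho(\frac12)=\frac12$.

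*Inequalities.* Fix $\varepsilon>0$, and for $t\ge\varepsilon$ let $w(t)\equiv\max_{\varepsilon\le s\le t}\rho(s)$. For functions on the line put $\mathcal P(u)\equiv\int H(u)$ and $\mathcal G(v)\equiv\int v^2/2$. The first inequality is deterministic. It compares the unit balls of these two rate functions.

**INEQUALITY 1.1.** *For each $u$ with $\mathcal P(u)\le1$ there is a $v$ with $\mathcal G(v)\le1$, and for each such $v$ there is such a $u$, satisfying*

$$\int|u-v|\le2\quad\text{and}\quad\Big|\int_I(u-v)\Big|\le w(|I|)\ \text{ for all bounded intervals with }|I|\ge\varepsilon.\tag{1.10}$$

The second inequality turns this comparison into a coupling. Regard $(0,1]$ as a circle and magnify it by $n/L$. If the arc $I$ is the image of $C$, so that $|I|=n|C|/L$, put

$$X(I)\equiv n^{1/2}U_n(C)/L,\qquad Y(I)\equiv n^{1/2}U(C)/L.\tag{1.11}$$

**INEQUALITY 1.2.** *There is an absolute constant $M$ with the following property. Given $0<\varepsilon<b$ and $0<\delta<1$, there is a $c>0$ such that, if $\log n\le L=o(n)$, then for all large $n$ some coupling satisfies*

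$$|X(I)-Y(I)|\le\begin{cases}w(|I|)+\delta&\text{for all arcs with }\varepsilon\le|I|\le b,\\ M&\text{for all arcs,}\end{cases}\tag{1.12}$$

*except on an event of probability at most $ne^{-(1+c)L}$.*

That rate functions govern optimal couplings of a single empirical measure was shown by Yu (2019). Here the coupling must succeed at about $n/L$ overlapping locations at once. We achieve this by cutting the circle at random places, using a splitting of laws in the manner of Nummelin (1978).

## 2. An application.

Let $a_n=\varepsilon n^{-1}\log n$. Let $\pi_n$ be the infimum of the $r$ for which some coupling has $P(D_n(q,a_n)>r)\le r$. This is the coupling form of the Prokhorov distance between $U_n$ and $U$ (Strassen, 1965). It bounds the Lévy distance between $T(U_n)$ and $T(U)$ for every statistic $T$ that is 1-Lipschitz in the seminorm of (1.1).

**THEOREM 2.1.** *Let $q\in Q^*$ satisfy (1.2) and be regularly varying at 0 with index $\beta\in(0,\frac12]$. With $\kappa\equiv\frac32-\beta$,*

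$$\pi_n\sim\frac{A\log n}{\sqrt n\,q(a_n)},\qquad\text{where }A\equiv\kappa\max_{t\ge\varepsilon}(\varepsilon/t)^\beta\rho(t/\kappa).\tag{2.1}$$

PROOF. Let $p_n$ be the claimed asymptotic value. Then $p_n\to0$ and $p_n=n^{\beta-1/2+o(1)}$, so $L_n\sim\kappa\log n$. Because $\rho$ decreases on $[\frac12,\infty)$, the maximum in (1.7) may be restricted to a bounded range of $s/a_n$. On that range $q(s)/q(a_n)\sim(s/a_n)^\beta$ uniformly. Hence $d_n\sim p_n$, and (1.8) gives $r_n\sim p_n$. Finally, the definitions give $r_n\wedge p_n\le\pi_n\le r_n\vee p_n$. □

For example, take $\varepsilon=1$. If $q(t)=t^{1/2}\log(1/t)$ near 0, then $\pi_n\sim(\sqrt2-1)(\log n)^{-1/2}$. If $q(t)=t^{1/4}$ near 0, then $\pi_n\sim(\sqrt{5/2}-1)n^{-1/4}(\log n)^{3/4}$.

## 3. Proof of the inequalities.

For $z>0$ put $\nu\equiv\sqrt{2z}$, $y^\pm(z)\equiv zx^\pm(1/z)$ and $G^\pm(z)\equiv z\rho^\pm(1/z)$. Thus $G^+=y^+-\nu$ and $G^-=\nu-y^-$. We shall use that $H(y)\le y^2/2$ for $y\ge0$, and that $y^2/2\le H(y)\le y^2$ for $-1\le y\le0$.

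**LEMMA 3.1.**

(i) *$G^+$ is increasing and concave, and $\rho^+$ increases from 0 to $\frac13$.*

(ii) *$\rho^-(t)=\sqrt{2t}-t$ for $t\le1$, and $\rho^-$ decreases from $\frac12$ to $\frac13$ on $[\frac12,\infty)$. The function $t\rho^-(t)$ is increasing.*

(iii) *$\rho(t)/\sqrt t$ is decreasing. Hence $w(\lambda t)\le\lambda w(t)$ for $\lambda\ge1$.*

PROOF. The expansion $H(y)=y^2/2-y^3/6+O(y^4)$ gives $G^\pm(z)/z\to\frac13$ as $z\downarrow0$.

(i) Put $\theta=\log(1+y^+)$. By Jensen's inequality, $z=\int_0^\theta se^s\,ds\ge\frac12\theta^2e^{2\theta/3}$. Thus $\nu\ge\theta e^{\theta/3}$, and

$$(G^+)'=\theta^{-1}-\nu^{-1}>0,\qquad(G^+)''=\nu^{-3}-\theta^{-3}e^{-\theta}\le0.$$

So $G^+(z)/z$ decreases. Its limit at infinity is 0, since $y^+(z)=o(z)$.

(ii) For $t\le1$ we have $x^-(t)=t$, and the claims are immediate. For $t=1/z>1$ write $y^-=1-e^{-\theta}$. Then $z=1-(1+\theta)e^{-\theta}$ and $(G^-)'=\nu^{-1}-\theta^{-1}$. The two monotonicity claims amount to

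$$\rho^-\le\nu^{-1}-\theta^{-1}\le2\rho^-.\tag{a}$$

As $\rho^-=(\nu-y^-)/z$, the left inequality is equivalent to $\nu\theta/2\le e^{-\theta}-1+\theta$. This holds because

$$e^{2\theta}\big[2(e^{-\theta}-1+\theta)^2-\theta^2z\big]=\sum_{k\ge6}(k-1)\big[2^{k-2}(k-8)+k^2-k+4\big]\frac{\theta^k}{k!}\ge0.$$

In particular $\rho^-\ge\frac13$.

Next, $e^\theta\ge1+\theta+\theta^2/2$ gives $\nu^{-2}\le\theta^{-2}+\theta^{-1}+\frac12$. For $\theta\le6$ this is at most $(\theta^{-1}+\frac23)^2$, which proves the right inequality in (a). For $\theta>6$ we have $\nu\ge1.4$. Then $\rho^-\ge0.4$ and $\nu^{-1}<0.8$, so it holds again.

(iii) We have $\rho^+(t)/\sqrt t=y/\sqrt{H(y)}-\sqrt2$ with $y=y^+(1/t)$, and $H(y)/y^2$ is decreasing. For $\rho^-$ use (ii). □

**PROOF OF INEQUALITY 1.1.** Suppose $u$ is given. Take $v=u$ where $u\le0$, and $v=\sqrt{2H(u)}$ elsewhere. Then $v^2/2\le H(u)$ and $0\le u-v\le G^+(H(u))$. Jensen's inequality gives

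$$\int_I(u-v)\le|I|G^+(1/|I|)=\rho^+(|I|)\le\tfrac13$$

for every bounded interval $I$. This proves (1.10).

Suppose next that $v$ is given and $\varepsilon\le\frac12$. Take $u=v$ where $v\ge0$, and $u=-y^-(v^2/2)$ elsewhere. Then $H(u)\le v^2/2$ and $0\le u-v\le G^-(v^2/2)$. By Lemma 3.1, $G^-$ lies below the increasing concave function that equals $z/2$ for $z\le2$ and $\sqrt{2z}-1$ for $z\ge2$. Jensen's inequality now gives $\int_I(u-v)\le\rho^-(|I|\wedge\frac12)$, and (1.10) follows.

Finally suppose that $v$ is given and $\varepsilon>\frac12$. Then $w$ is the constant $r\equiv\rho^-(\varepsilon)\in[\frac13,\frac12]$, and we argue by duality.

Let $\Psi$ be the convex hull of the functions $\pm1_I$, for bounded half-open intervals with $|I|\ge\varepsilon$, together with the compactly supported step functions bounded by $\frac14$. All of these are taken left continuous. Let

$$\mathcal K\equiv\Big\{u:\int\max(H(u),u^2/2)\le1\Big\}.$$

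This set is convex and weakly compact in $L^2$. Any $u\in\mathcal K$ with $\int\psi(u-v)\le r$ for all $\psi\in\Psi$ satisfies (1.10). By the minimax theorem (Sion, 1958) and Cauchy–Schwarz, it is enough to show that each nonzero $\psi\in\Psi$ satisfies

$$V(\psi)\equiv\max_{u\in\mathcal K}\Big(-\int\psi u\Big)\ge\sqrt{2S}-r,\qquad\text{where }S\equiv\int\psi^2.\tag{a}$$

Let $\varphi(y)\equiv(e^{-y}-1+y)/y^2=\int_0^1(1-s)e^{-ys}ds$, a convex function. Lagrange duality gives

$$V(\psi)=\inf_{\theta>0}\Big[\theta^{-1}+\theta\int\psi^2\varphi(\theta\psi^+)\Big].$$

Put $m\equiv S^{-1}\int(\psi^+)^3\le1$. If $m=0$, then $V(\psi)=\sqrt{2S}$. Otherwise put $t\equiv S/m^2$. Jensen's inequality for the probability density $\psi^2/S$ yields

$$V(\psi)\ge V(m1_{(0,t]})=mx^-(t)=\sqrt{2S}-m\rho^-(t).$$

So we need $m\rho^-(t)\le r$. This is clear if $m\le\frac23$ or $t\ge\varepsilon$. If $m\varepsilon\le t\le\varepsilon$, it holds because $t\rho^-(t)$ increases. It therefore remains to prove that

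$$m\ge\tfrac23\quad\text{implies}\quad S\ge m^3\varepsilon.\tag{b}$$

For all $x$ and all $0<s<\varepsilon$, every generator of $\Psi$ satisfies

$$\psi(x-s)+\psi(x-s+\varepsilon)\ge2\psi(x)-1.\tag{c}$$

Indeed, an interval of length at least $\varepsilon$ that contains $x$ contains at least one of the other two points. An interval that omits $x$ contains at most one of them. For functions bounded by $\frac14$, (c) is trivial. So (c) holds throughout $\Psi$.

Choose $x$ where $\psi$ takes its maximum $h\in[m,1]$, and put $\sigma\equiv2h-1\in(0,h]$. Let $\chi(y)=3y^2-2y^3$ on $[0,1]$, extended by 0 on the left and 1 on the right. Then $\chi$ is nondecreasing and $\chi(y)+\chi(1-y)=1$. Hence (c) gives $\int\chi(\psi/\sigma)\ge\varepsilon$.

The function $\chi(y/\sigma)/y^2$ is convex on $(0,h]$, with end values $3/\sigma^2$ and $1/h^2$. Bounding it by its chord, we get

$$\varepsilon\le S\big[3\sigma^{-2}(1-m/h)+m/h^3\big].$$

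With $\alpha\equiv m/h$ this reads

$$\frac{m^3\varepsilon}{S}\le F\equiv3\alpha^3(1-\alpha)\frac{h^3}{(2h-1)^2}+\alpha^4h.$$

For fixed $\alpha\in[\frac23,1]$, the function $F$ is convex in $h\in[2/(3\alpha),1]$. At $h=1$ it equals $3\alpha^3-2\alpha^4\le1$. At $h=2/(3\alpha)$, put $\eta\equiv1-\alpha$ and use $\alpha^3\le1-3\alpha\eta$ to get

$$F=\frac{8\alpha^2\eta}{(1+3\eta)^2}+\frac23\alpha^3\le\frac23+\frac{\alpha\eta(6-20\eta)}{1+6\eta}\le1.$$

The last step holds because $60\eta^2-12\eta+1>0$. This proves (b). □

In the rest of this section $\log n\le L=o(n)$, and $N_I$ is the number of observations in the arc $I$. Thus $X(I)=N_I/L-|I|$.

**LEMMA 3.2.** *For each $\delta>0$ there is an $s>0$ such that, for large $n$,*

$$P\Big(\sup_{|I|\le s}|X(I)|\vee|Y(I)|>\delta\Big)\le ne^{-2L}.$$

PROOF. Let $s<\delta$. For large $n$ we can choose at most $n$ arcs $J$ of length $2s$ so that each arc $I$ with $|I|\le s$ lies in one of them. For $I\subset J$ we have $-s\le X(I)\le N_J/L$, and Chernoff's bound gives $P(N_J\ge\delta L)\le(2es/\delta)^{\delta L}$.

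On $J$, the process $Y$ has the law of the increments of $L^{-1/2}[W(x)-(xL/n)W(n/L)]$, $0\le x\le2s$, where $W$ is Brownian motion. The reflection principle gives $P(\sup_{I\subset J}|Y(I)|>\delta)\le6\exp(-\delta^2L/(64s))$. Now take $s$ small. □

Fix an integer $K\ge324$ and put $\tau\equiv3K^{-1/2}\le\frac16$. Below, the constants in $O(\cdot)$ are absolute.

Divide the magnified circle into *blocks* of length $K$, and divide each block into $K^2$ *cells* of length $1/K$. A *grid arc* is an arc made up of cells. For such an arc put $\tau_I\equiv\tau(1+|I|^{1/2})$. Then $|I|/K\le\tau_I\le4$ whenever $|I|\le K$.

A *segment* is a proper arc made up of two or more blocks. On a segment, define $\omega\equiv1\wedge(j/K^2)$ on the $j$th cell from the nearer end. A *profile* is a function on the segment that is constant on cells and has integral 0 over each block. Its *Poisson energy* is $\int H(f)/\omega$, and its *Gaussian energy* is $\int f^2/(2\omega)$.

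If a function has either energy at most $\frac32$, then Jensen's inequality and $y^\pm(z)\le\sqrt{2z}+z/3$ give

$$\Big|\int_If\Big|\le2|I|^{1/2}+1.\tag{3.1}$$

**LEMMA 3.3.** *Let the profile $f$ have energy $E\in(0,1+3\tau]$ of one type. Then there is a profile $f^*$, whose energy of the other type is at most $(1-3\tau)E$, such that every grid arc $I$ in the segment with $|I|\le K$ satisfies*

$$\Big|\int_I(f-f^*)\Big|\le O(\tau_I)+\begin{cases}3&\text{always,}\\ w(|I|)&\text{if }|I|\ge(1+3\tau)\varepsilon,\\ 0&\text{if }I\text{ reaches an end of the segment.}\end{cases}\tag{3.2}$$

PROOF. Change variables by $dy=dx/(E\omega)$. As a function of $y$, extended by 0, $f$ has unweighted energy 1. Apply Inequality 1.1 to it, restrict the resulting function to the segment, and average over the image of each cell. Call the outcome $\tilde f$.

By Jensen's inequality, $\tilde f$ has energy at most $E$ of the other type. The bounds (1.10) persist, in the variable $y$, for the image $I'$ of any grid arc $I$. In particular

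$$\int_I|f-\tilde f|\,dx\le2E\max_I\omega\le3\max_I\omega.\tag{a}$$

If $I$ reaches an end of the segment, then $\max_I\omega\le|I|/K$. This gives the first and third cases of (3.2) for $\tilde f$.

For the second case let $\omega_0\equiv\min_I\omega$. Then $\omega-\omega_0\le|I|/K$ on $I$, and $\varepsilon\le|I|/E\le|I'|\le|I|/(E\omega_0)$. By Lemma 3.1(iii),

$$\Big|\int_I(f-\tilde f)\,dx\Big|\le E\omega_0w(|I'|)+2E|I|/K\le(1+3\tau)w(|I|)+3|I|/K.$$

So $\tilde f$ satisfies (3.2).

It remains to restore the zero block integrals and to lower the energy. For each block $B$ let $\mu_B\equiv\int_B\tilde f$. By (a), $\sum|\mu_B|\le2E$. On $B$ define

$$f^*\equiv(1-4\tau)\tilde f-c_B\omega,\qquad c_B\equiv(1-4\tau)\mu_B\Big/\int_B\omega.$$

Then $f^*$ is a profile. Since $\int_B\omega\ge K/2$, we have $|c_B|\le6/K\le4\tau$.

Now $f^*$ is a convex combination of $\tilde f$ and $-c_B\omega/(4\tau)$, and both $H(y)$ and $y^2/2$ are at most $y^2$ for $|y|\le1$. Hence the energy of $f^*$ is at most

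$$(1-4\tau)E+\frac1{4\tau}\sum_Bc_B^2\int_B\omega\le(1-4\tau)E+\frac{2E^2}{\tau K}\le(1-3\tau)E.$$

Finally, (3.1) gives $\int_I(f^*-\tilde f)=O(\tau_I)$. □

**PROOF OF INEQUALITY 1.2.** We choose $K=K(\varepsilon,b,\delta)$ at the end, and take $n$ large. After increasing $L$ by a factor $1+o(1)$, we may assume that the number $n/(KL)$ of blocks is an even integer. By continuity of $\rho$, this change is absorbed by starting from slightly smaller $\varepsilon$ and $\delta$.

*Block totals.* Give the totals $X(B)$ and $Y(B)$, over all blocks $B$, the joint law they have under (1.3). Except with probability $c_2e^{-2L}$,

$$X(I)-Y(I)=O(1)\quad\text{for all arcs }I\text{ made up of blocks.}\tag{a}$$

Put $\lambda_B\equiv N_B/(KL)$. By Bernstein's inequality, except with probability $2ne^{-3L/2}$,

$$|\lambda_B-1|\le2K^{-1/2}=2\tau/3\quad\text{for all }B.\tag{b}$$

If (b) fails, complete the two processes independently given their totals. From now on, condition on totals satisfying (b).

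On each cell $J$ of a block $B$ define

$$u\equiv K^2N_J/N_B-1,\qquad v\equiv KY(J)-Y(B)/K.$$

For a grid arc $I\subset B$,

$$X(I)-Y(I)=\int_I(u-v)+(\lambda_B-1)\int_Iu+\frac{|I|}K\,[X(B)-Y(B)].\tag{c}$$

Given its own totals, each process has independent blocks. On one block, $u$ and $v$ lie in the finite-dimensional space $\mathcal H$ of functions that are constant on cells and have integral 0. There $u$ is a rescaled multinomial vector, and $v$ has density proportional to $e^{-L\mathcal G(v)}$.

*Letters.* Partition each of the convex bodies $\{u\in\mathcal H:u\ge-1\}$ and $\{v\in\mathcal H:\mathcal G(v)\le3\}$ into the Voronoi regions of a finite net containing 0. Take the nets so fine that all regions have sup-norm diameter at most $1/K$. For $v$, add the complement of the body as one more region.

Call the regions *letters*, and call the region containing the origin 0. Let $E(A)$ be the infimum over the letter $A$ of $\mathcal P$ or $\mathcal G$, according to its type. There is a $\gamma>0$, independent of $n$, with $E(A)\ge\gamma$ for all $A\ne0$.

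Each letter lies in the closure of its interior. Sanov's theorem for finite alphabets (Dembo and Zeitouni, 1998, Section 2.1) and the Gaussian density therefore show that the law $p$ of the letter of a block satisfies

$$-L^{-1}\log p(A)=\lambda E(A)+o(1),\qquad p(0)\ge1-e^{-\gamma L/2}.\tag{d}$$

Here $\lambda=\lambda_B$ for $u$ and $\lambda=1$ for $v$, and the estimates are uniform over totals satisfying (b).

*Cuts.* For a block at either end of a segment, let $E_\omega(A)\ge E(A)$ be the corresponding infimum with the weight $1/\omega$. Define a damped law by

$$p^\omega(A)\equiv p(A)e^{-L[E_\omega(A)-E(A)]}\quad\text{for }A\ne0,$$

with the remaining mass placed at 0.

Group the blocks into consecutive pairs. For one pair and one process, let $\Pi$ be the product law of the two letters. Let $\Pi'$ be the product of the damped laws, where the common endpoint of the two blocks is treated as an end of a segment. Put $\sigma\equiv\tau\gamma/10$, and define $\Pi''$ by

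$$\Pi=(1-e^{-\sigma L})\Pi'+e^{-\sigma L}\Pi''.\tag{e}$$

By (d), $\Pi'\le(1+3e^{-\gamma L/2})\Pi$. Hence $\Pi''$ is a probability law, and

$$(1-o(1))\Pi\le\Pi''\le e^{\sigma L}\Pi.\tag{f}$$

Independently for each pair, make a *cut* at its midpoint with probability $1-e^{-\sigma L}$. Use the same cuts for both processes. Each process is to have the letter law $\Pi'$ on cut pairs and $\Pi''$ on uncut pairs, independently over pairs. By (e), this gives each process its correct law.

Except with probability $ne^{-2L}$, there is no run of $\lceil2/\sigma\rceil$ uncut pairs. If there is such a run, draw the letters of the two processes independently. Otherwise the cuts divide the circle into segments of bounded length. Since $\Pi'$ is a product, the letters in different segments are independent, so we may couple the segments separately.

*Matching.* The letters of a segment form a *word* $a$. The number of possible words is bounded independently of $n$. Let $E(a)$ be the sum of the energies of the letters, using $E_\omega$ in the two end blocks. Write $P(a)$ for the conditional probability of a word of either type.

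The zero word has probability $1-o(1)$. By (b), (d), (f) and $\sigma\le\tau E(A)/10$ for $A\ne0$, all words satisfy

$$\tfrac12e^{-(1+\tau)LE(a)}\le P(a)\le e^{-(1-\tau)LE(a)}.\tag{g}$$

Assign to each nonzero word $a$ a partner $a^*$ of the other type, as follows.

- If $E(a)>1+3\tau$, call $a$ *heavy* and let $a^*=0$.
- Otherwise choose a profile $f$ of energy $E(a)$ that lies, block by block, in the closures of the letters of $a$. Let $a^*$ be the word of the profile $f^*$ from Lemma 3.3.

In both cases $E(a^*)\le(1-3\tau)E(a)$. So (g) gives $P(a)\le2e^{-\tau\gamma L}P(a^*)$. For large $n$, every word $a'$ therefore satisfies

$$\sum_{a:\,a^*=a'}P(a)\le P(a').\tag{h}$$

Now go through the nonzero words of both types in order of decreasing energy. When the turn of $a$ comes, pair all of its unused mass with an equal mass of $a^*$. By (h), no word is overdrawn. At the end only the two zero words have unused mass, necessarily in equal amounts, and we pair them.

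This couples the two words of the segment. Complete each process from its conditional law given its totals and letters.

By (g), the probability that some segment has a heavy word is at most a constant, depending on $K$, times

$$ne^{-(1-\tau)(1+3\tau)L}\le ne^{-(1+\tau)L}.$$

*The error.* Exclude all the exceptional events above, and also that of Lemma 3.2 with $\delta/8$ in place of $\delta$. Their total probability is at most $ne^{-(1+\tau/2)L}$.

On each segment, $u$ and $v$ are now uniformly within $1/K$ of two profiles. These profiles either both vanish or are related as in Lemma 3.3. By (a), (b) and (3.1), the last two terms of (c) are $O(\tau_I)$. Thus (3.2) holds with $|X(I)-Y(I)|$ on the left.

Let $s$ be as in Lemma 3.2, and take $K$ so large that $3\tau\varepsilon+2/K\le s\wedge1$ and $K\ge b+1$. Every arc is a union of whole blocks, at most two grid arcs lying within blocks, and at most two arcs shorter than $s$. This gives the absolute bound $M$ in (1.12).

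If $\varepsilon\le|I|\le b$, choose a grid arc $J\supset I$ with

$$(1+3\tau)\varepsilon\le|J|\le|I|+3\tau\varepsilon+2/K.$$

Then $X-Y$ differs on $I$ and $J$ by at most $\delta/2$. If $J$ lies in one segment, use the second case of (3.2). Otherwise split $J$ at its single cut and use the third case on both parts. Either way,

$$|X(I)-Y(I)|\le w(|J|)+O\big(\tau(1+\sqrt{b+1})\big)+\delta/2.$$

Since $w$ is uniformly continuous, this is at most $w(|I|)+\delta$ when $K$ is large. □

## 4. Proof of theorems.

The next lemma is the Erdős–Rényi law with the probability bounds that we need.

**LEMMA 4.1.** *Let $\log n\le L=o(n)$, $t_n\to t>0$ and $\delta>0$. Let $(Z,z)$ be one of $(X,x^+(t))$, $(-X,x^-(t))$ and $(\pm Y,\sqrt{2t})$. Let $Z^*$ be the supremum of $Z(I)$ over subintervals of $(0,n/L]$ of length $t_n$. There is a $c>0$ such that, for large $n$,*

$$P(Z^*>z+\delta)\le ne^{-(1+c)L},\qquad P(Z^*>z-\delta)\ge1-\exp(-ne^{-(1-c)L}).$$

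PROOF. For a single interval, $L^{-1}\log Ee^{\theta LX(I)}\to t(e^\theta-1-\theta)$. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Section 2.3), $X(I)$ obeys a large deviation principle with speed $L$ and rate $tH(x/t)$. For $Y(I)$ the rate is $x^2/(2t)$. So, for some small $c>0$,

$$P(Z(I)>z+\delta/2)\le e^{-(1+2c)L},\qquad P(Z(I)>z-\delta)\ge e^{-(1-2c)L}.$$

The first claim follows from a union bound over a fine grid of left endpoints, together with Lemma 3.2.

For the second claim, take $\lfloor n/(t_nL)\rfloor$ disjoint intervals. Multinomial vectors and negatively correlated normal vectors are negatively associated (Joag-Dev and Proschan, 1983). Hence the probability that $Z(I)\le z-\delta$ for all these intervals is at most the product of the individual probabilities. □

**PROOF OF THEOREM 1.1.** Take $L=L_n$, so that $ne^{-L}=p_n$. Put $\varepsilon_n\equiv na_n/L$.

We begin with the lower bound. The maximum in (1.7) is attained at some $s=t_nL/n$ with $\varepsilon_n\le t_n\le\varepsilon_n\vee\frac12$. Passing to subsequences, we may assume that $t_n\to t>0$.

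If $\rho(t)=\rho^+(t)$, apply the second bound of Lemma 4.1 to $X$ and the first to $Y$. Otherwise apply the second bound to $-Y$ and the first to $-X$. Under any coupling, the probability that $|X(I)-Y(I)|>\rho(t)-2\delta$ for some interval of length $t_n$ is then at least

$$1-\exp(-p_ne^{cL})-p_ne^{-cL}\ge p_n\big[p^{-1}(1-\exp(-pe^{cL}))-e^{-cL}\big].$$

Here we used the concavity of $1-e^{-x}$. The right side exceeds $p_n$ for large $n$. Since $\delta$ is arbitrary, $\liminf r_n/d_n\ge1$.

We turn to the upper bound. Let $\rho_0\equiv\inf_{t\ge\varepsilon/2}\rho(t)>0$. Apply Inequality 1.2 with $\varepsilon$ decreased slightly. For large $n$, outside an event of probability $p_ne^{-cL}\le p_n$, the error is at most $M$ on all arcs. On arcs with $\varepsilon_n\le|I|\le b$ it is at most $\max_{\varepsilon_n\le s\le|I|}\rho(s)+2\delta$.

An interval longer than $\frac12$ has the same weight and the same absolute error as its complementary arc. Since $q$ is nondecreasing on $[0,\frac12]$, it follows that

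$$\frac{D_n(q,a_n)}{d_n}\le\max\Big\{1+\frac{2\delta}{\rho_0},\ \frac M{\rho_0}\,\frac{q(a_n)}{q(bL/n)}\Big\}\quad\text{for all }q\in Q^*.\tag{a}$$

Let $\delta\to0$ and $b\to\infty$ so slowly with $n$ that (a) remains valid and $bL/n\to0$. The resulting couplings do not involve $q$. The right side of (a) is bounded for every $q$. Under (1.6), iteration gives $q(a_n)/q(bL/n)\to0$, so the right side tends to 1. □

**PROOF OF THEOREM 1.2.** Replacing $\log n$ by an asymptotically equivalent $L_n$ changes (1.7) by a factor $1+o(1)$. So (i) follows from Theorem 1.1 with constant $p_n=p$ arbitrarily close to 1.

For (ii), use the couplings of Theorem 1.1 with $p_n=1/\log n$. Choose them so that $K\le\log n$. Realize them on one space by drawing each $U_n$ from its conditional law given $U$.

At block endpoints, $U_n-U=O(n^{-1/2}\log n)$ except with probability $c_2n^{-2}$. The blocks have unmagnified length $O(n^{-1}\log^2n)$. By Lemma 3.2 with $L=n^{1/4}$, both processes oscillate by at most $n^{-1/4}$ within blocks, outside events of summable probability. The Borel–Cantelli lemma gives $\|U_n-U\|\to0$ a.s.

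In (iii), $q$ is regularly varying with index $\frac12$. Lemma 3.1(iii) gives

$$d_n\sim\frac{\log n}{\sqrt n\,q(a_n)}\max_{t\ge\varepsilon}\,(\varepsilon/t)^{1/2}\rho(t)\sim\frac{\rho(\varepsilon)}{\sqrt{\varepsilon g(a_n)}}.$$

For (iv), let $C=(s,t]$ with $|C|>1-a_n$. Then $q(|C|)\ge q(s)\vee q(1-t)$. The sufficiency part of the theorem of Chibisov (1964) and O'Reilly (1974), together with the law of the iterated logarithm for $U$, gives

$$\sup_{0<x\le a_n}\frac{|U_n(x)|+|U(x)|}{(x\log(1/x))^{1/2}}\to_p0.$$

The same holds at the endpoint 1. These intervals therefore contribute $o_p(1)\cdot\sup_{x\le a_n}g(x)^{-1/2}$. Both claims follow, since $d_n$ has the exact order $g(a_n)^{-1/2}$. □
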